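# On the Secure Computation of Logarithms: Linear Cost, Constant Rounds, and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-party logarithm protocol of Lindell and Pinkas, as corrected by Ryger, Kardes, and Wright, evaluates a Taylor polynomial whose degree and coefficients grow with the precision. We determine the cost of this task, up to a constant factor, for two semi-honest parties who have ideal bit oblivious transfer (OT) and require statistical security. Shares of an $n$-bit integer can be turned into shares of its logarithm, to $n$ bits, with $O(n)$ OTs, $O(n)$ bits of communication, $O(1)$ rounds, and error $2^{-n}$. The same holds for every fixed expression in the arithmetic operations, exp, ln, sin, cos, and arctan, on a compact box where all its operations are defined. Conversely, for large $n$, a constant number of $n$-bit evaluations of any fixed non-affine $C^3$ function yield $n$ OTs, so the number of OTs is optimal. Both directions rest on a constant-rate conversion between secure multiplications modulo any two integers. The results are asymptotic, and the constants are large.

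## 1 Introduction

Data-mining algorithms are written in terms of real numbers, while secure two-party computation works with bits and residues. A private version of such an algorithm therefore needs components that take additive shares of a number and return additive shares of a real function of it. The logarithm is the classical example. Lindell and Pinkas [LP02] needed it to compare entropies while building a decision tree. They normalized the argument with a Boolean circuit and then evaluated a Taylor polynomial obliviously.

Ryger, Kardes, and Wright [RKW08] repaired a divisibility error in that protocol and implemented it. With $N$-bit inputs and $k$ terms of the series, the polynomial lives in a ring of more than $2^{Nk}$ elements. For $n$-bit inputs and $n$-bit accuracy, its coefficients thus occupy $\Theta(n^3)$ bits. They also observed that shares can be rescaled without interaction if the modulus is very large and a tiny leak is tolerated. Their work raises two questions. What must a secure logarithm cost? And how much can be gained by relaxing secrecy inside a protocol?

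Later numerical libraries rely mainly on polynomial approximations and tables [ABZS13, RBS+22]. Asymptotically one does better with the arithmetic-geometric mean, which computes a logarithm with $O(\log n)$ long multiplications [Bre76]. Generic secure evaluation [GMW87] then gives quasilinear cost, with a number of rounds that grows with $n$. Even for one $n$-bit modular multiplication, the best published unconditional reduction to OT that we know has cost $\tilde O(n)$ [DHIM25], improving Gilboa's $O(n^2)$ [Gil99]. Constant-rate conversions in both directions are known between a fixed finite field and its extensions [CC88, CCXY18, BMN18], but these do not change the characteristic.

We prove three results. All concern two semi-honest parties and statistical security, and none uses a computational assumption.

1. **Linear cost** (Theorem 7.1). The logarithm of a shared $n$-bit integer can be computed to $n$ bits with $O(n)$ bit OTs, $O(n)$ communication, $O(1)$ rounds, and error $2^{-n}$. So can any fixed expression in $+,-,\times,\div,\exp,\ln,\sin,\cos,\arctan$, on a compact box where its operations are defined.
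2. **A converse** (Theorem 8.1). For any fixed non-affine $C^3$ function and large $n$, a constant number of $n$-bit evaluations can be turned back into $n$ OTs. Hence $\Omega(n)$ OTs are necessary, however much communication is allowed.
3. **An exchange theorem** (Theorem 5.3). For any moduli $q$ and $q'$, one can obtain $N$ secure multiplications modulo $q$, with error $2^{-\kappa}$, from $O(\lceil (N\log q+\kappa)/\log q'\rceil)$ secure multiplications modulo $q'$. The constant is absolute.

Up to constant factors, then, an $n$-bit logarithm, an $n$-bit exponential, a multiplication modulo any $n$-bit integer, and $n$ bit OTs are the same cryptographic resource.

The proofs take the imperfect secrecy of [RKW08] much further. We let a change of modulus leak a small constant fraction of the input. This allows it to be carried out in a number field of large degree with only constant overhead per coordinate. We then remove the leakage by hashing, in the spirit of correlation extractors [IKOS09, BGMN18]. The fields are of the kind used for error-correcting codes by Lenstra [Len86] and Guruswami [Gur03].

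For the logarithm itself, we replace the series by a multiplicative mask. Such masks go back to [BB89] in finite fields, and multiplicative shares have been used for real exponentials and logarithms [KLRS22, X+20]. We draw the mask from a compact group, which gives a secrecy proof with exponentially small error.

Section 2 fixes the model. Sections 3 and 4 construct the leaky conversions, and Section 5 restores secrecy. Section 6 supplies comparison and normalization at linear cost in constant rounds. Section 7 treats the logarithm and the other functions, and Section 8 proves the converse. Section 9 discusses performance and limitations.

## 2 Shares, transfers, and costs

We write $\log$ for the binary logarithm. The parties can sample uniformly from any finite range. The *cost* of a protocol is the number of 1-out-of-2 bit OTs it uses plus the number of bits it sends.

Security has its standard semi-honest meaning [Gol04]. A protocol has *error* $\varepsilon$ if each party's view can be simulated from its input and ideal output, so that the view and both outputs are jointly within statistical distance $\varepsilon$ of their real distribution. Errors add under composition.

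*Shares* of $z$ in a finite ring are elements $z_1,z_2$ with sum $z$, held by parties 1 and 2. They are *fresh* if $z_1$ is uniform and independent of $z$ and of the past. To *refresh* shares, party 1 sends a uniform $r$, and the parties take $z_1+r$ and $z_2-r$. All our subprotocols with shared output end this way. A *shared bit* is shared modulo 2.

For a finite commutative ring $R$, the functionality $\mathrm{Mul}(R)$ takes $a$ from party 1 and $b$ from party 2 and returns fresh shares of $ab$. It is equivalent to oblivious linear evaluation. We write $\mathrm{Mul}(q)$ when $R=\mathbb Z_q$.

One call to $\mathrm{Mul}(q)$ gives an OT. The sender enters the difference $m_1-m_0$ of its bits, the receiver enters its choice bit, and the sender transmits its share plus $m_0$.

Calls can also be made in advance on random inputs $\alpha,\beta$ [Bea95]. The parties later announce $a'=a-\alpha$ and $b'=b-\beta$ and use

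$$ab=ab'+a'\beta+\alpha\beta. \tag{2.1}$$

We need four standard tools. The third is the wrap-around correction of [RKW08], simplified by a spare bit as in [DEK20].

**Lemma 2.1.** *The following can be done with error zero in $O(1)$ rounds.*

*(a) $\mathrm{Mul}(q)$, at cost $O(\log^2q)$, or $O(\log q)$ if party 2's input is a bit.*

*(b) The AND of two shared bits, at cost $O(1)$, and the conversion of a shared bit to shares modulo $q$, at cost $O(\log q)$.*

*(c) The conversion of shares modulo $m$ of an integer $0\le z<m/2$ to shares modulo $q$, at cost $O(\log q)$.*

*(d) The OR of $s\ge2$ shared bits, at cost $O(s\log s)$.*

*Proof.* (a) To multiply by a bit, party 1 offers $r$ and $r+a$, bit by bit, and keeps $-r$. In general, do this for each binary digit of $b$ [Gil99].

(b) An AND has two cross terms. For the conversion, use $c_1\oplus c_2=c_1+c_2-2c_1c_2$.

(c) With representatives in $[0,m)$, we have $z_1+z_2=z+cm$. Here $c=1$ exactly when at least one share is at least $m/2$. So $c$ is the OR of two locally known bits, and (b) applies.

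(d) Convert the bits to shares modulo $s+1$ and add them, obtaining $z_1,z_2$. The complement of the OR is $\sum_j[z_1=j]\,[z_2=-j]$, which takes $s+1$ ANDs. ∎

## 3 Changing the modulus with imperfect secrecy

A *multiplier* for $R$ is a protocol that, on private inputs $a$ and $b$, always outputs shares of $ab$. It has *leakage* $\lambda$ if, for each party and each value of its input, there is a probability distribution $S$ on its views such that

$$\Pr[\text{view}=w]\le 2^\lambda S(w) \tag{3.1}$$

for every $w$ and every input of the other party. This is a bound on maximal leakage in the sense of [IWK20].

**Lemma 3.1.** *(a) Suppose a multiplier has leakage $\lambda_0$ when its calls to $\mathrm{Mul}$ are ideal. If the calls are replaced by multipliers of leakages $\lambda_1,\lambda_2,\dots$, the result has leakage $\sum_{i\ge0}\lambda_i$.*

*(b) Suppose each party's view in a multiplier is within distance $\varepsilon$ of a distribution $S$ depending only on its own input. Then the multiplier realizes $\mathrm{Mul}(R)$ with error $\varepsilon$.*

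*Proof.* Given a party's input and ideal output, draw its view before the final refresh from $S$. Then choose the refreshing value that produces the given output. This value is uniform, as in the real protocol. In both experiments the other party's output is determined by the view and $ab$. This proves (b).

Under (3.1), every triple consisting of a view and two outputs has real probability at most $2^\lambda$ times its simulated probability. Replace the subprotocols one at a time by ideal calls with simulated views. The factors multiply, and (3.1) for the outer protocol then gives (a). ∎

Let $K$ be a totally real number field of degree $d$, with discriminant $\Delta$ and ring of integers $\mathcal O$. The real embeddings make $\mathcal O$ a lattice in $\mathbb R^d$ of covolume $\sqrt\Delta$, with coordinatewise multiplication. For a nonzero ideal $\mathfrak a$, put $N\mathfrak a=|\mathcal O/\mathfrak a|$. The coordinates of a nonzero element of $\mathfrak a$ have product at least $N\mathfrak a$ in absolute value. So distinct elements congruent modulo $\mathfrak a$ are at sup-distance at least $(N\mathfrak a)^{1/d}$.

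Let $B(r)=\mathcal O\cap[-r,r]^d$. For $r\ge1$,

$$r^d/\sqrt\Delta\ \le\ |B(r)|\ \le\ (3r)^d. \tag{3.2}$$

For the lower bound, averaging gives a translate of $[0,r]^d$ containing at least $r^d/\sqrt\Delta$ lattice points; subtract one of these points from all of them. For the upper bound, the open unit cubes centered at lattice points are disjoint.

**Lemma 3.2.** *Let $\mathfrak a,\mathfrak b$ be nonzero ideals with $N\mathfrak b>4^d(N\mathfrak a)^2$. One call to $\mathrm{Mul}(\mathcal O/\mathfrak b)$ and $O(\log N\mathfrak b)$ bits of communication give a constant-round multiplier for $\mathcal O/\mathfrak a$ with leakage $\log(18^d\Delta)$.*

*Proof.* Put $r=(N\mathfrak a)^{1/d}$.

*Step 1.* Party 1 draws uniform $\alpha\in B(r)$ and $\rho\in B(r^2)$. Party 2 draws uniform $\beta\in B(r)$. They announce $a'=a-\alpha$ and $b'=b-\beta$ modulo $\mathfrak a$.

*Step 2.* They obtain shares $u,v$ of $\alpha\beta$ modulo $\mathfrak b$, and party 1 sends $u+\rho$. Party 2 now knows the residue of $\zeta=\alpha\beta+\rho\in B(2r^2)$. This determines $\zeta$, because $4r^2<(N\mathfrak b)^{1/d}$.

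*Step 3.* They output $ab'-\rho$ and $a'\beta+\zeta$ modulo $\mathfrak a$. By (2.1), these are shares of $ab$.

We now bound the leakage. A residue class modulo $\mathfrak a$ has at most $3^d$ points in $B(r)$, since the open cubes of side $r$ around them are disjoint.

Party 2's view is equivalent to $(\beta,v,a',\zeta)$, where $\beta$ and $v$ are uniform and independent of $(a,\alpha,\rho)$. Given $\beta$ and $v$, any particular pair $(a',\zeta)$ has probability at most

$$\frac{3^d}{|B(r)|\,|B(r^2)|}\le\frac{3^d\Delta}{r^{3d}}.$$

The pair lies in $(\mathcal O/\mathfrak a)\times B(2r^2)$, which has at most $6^dr^{3d}$ elements. Comparing with the uniform distribution on this set gives (3.1) with $2^\lambda=18^d\Delta$.

Party 1 sees its own coins, a uniform $u$, and $b'$. Each value of $b'$ has probability at most $3^d\sqrt\Delta/r^d$, which gives a smaller bound. ∎

For $K=\mathbb Q$, the lemma turns $\mathrm{Mul}(M)$ into a multiplier for $\mathbb Z_q$ with leakage 5 whenever $M>4q^2$. Taking $M$ to be a product of small primes splits one large multiplication into many small ones, as in the Chinese remainder approach of [DHIM25]. Each such step loses a constant factor, however, and the number of steps needed to reach bounded moduli is unbounded. A suitable number field gets there in one step.

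## 4 Fields in which two given primes split

We need two prescribed primes to split completely, with a discriminant bound that does not depend on those primes. We use the standard method of killing Frobenius elements in a Golod–Shafarevich tower; see [HMR19] and the exposition in [ABG+26, §2].

**Lemma 4.1.** *There is an absolute constant $D$ such that, for any two primes $\ell,p$ and any power of two $d$, some totally real field of degree $d$ has $\Delta\le D^d$ and has both $\ell$ and $p$ completely split.*

*Proof.* Let $T$ consist of ten of the first twelve odd primes, avoiding $\ell$ and $p$. Let $\Gamma$ be the Galois group of the maximal pro-2 extension of $\mathbb Q$ that is totally real and unramified outside $T$. We use two published facts.

- $\Gamma$ has generator rank $g\ge|T|-1$, and it has a presentation with $g$ generators and at most $g+1$ relations [Koc02, Theorems 11.5 and 11.8].
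- A nontrivial finite 2-group of generator rank $g'$ has relation rank greater than $g'^2/4$. This is the Golod–Shafarevich inequality [Koc02].

Let $\Gamma'$ be the quotient of $\Gamma$ by the closed normal subgroup generated by Frobenius elements at $\ell$ and $p$. Its generator rank is $g'\ge g-2\ge7$. It has a presentation with at most three more relations than generators, so the same is true of a minimal pro-2 presentation. Since $g'+3\le g'^2/4$, the group $\Gamma'$ is infinite.

It therefore has an open subgroup of index $d$. The fixed field is totally real, and $\ell$ and $p$ split completely in it. It ramifies only in $T$, and tamely, because its ramification indices are powers of two. Thus $\Delta\le(\prod_{t\in T}t)^d$. Take $D$ to be the product of the first twelve odd primes. ∎

In these fields, Lemma 3.2 has leakage $c_0d$, where $c_0=\log(18D)$.

**Proposition 4.2.** *Fix $0<\delta<1$. The following constant-round multipliers exist, with implied constants depending only on $\delta$.*

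*(a) For every $q\ge2$, there is a multiplier for $\mathbb Z_q$ of cost $O(\log q)$ and leakage $\delta\log q$.*

*(b) There is a prime $\ell$ such that, for all large $q$, one call to $\mathrm{Mul}(q)$ and $O(\log q)$ bits give a multiplier for $\mathbb F_\ell^{\,s}$ of leakage $\delta s\log\ell$, where $\frac1{162}\log q\le s\log\ell\le\log q$. It uses no OTs.*

*Both can be constructed and run in time polynomial in $\log q$.*

*Proof.* Let $M(y)$ be the product of the primes in $(y/2,y]$. By the prime number theorem, $\ln M(y)=(\frac12+o(1))y$.

(a) Lemma 2.1(a) handles bounded $q$, so let $q$ be large. Then $M=M(5\ln q)$ satisfies $4q^2<M\le q^3$. Lemma 3.2 over $\mathbb Q$ reduces multiplication modulo $q$ to parallel multiplications modulo the prime factors of $M$. Apply this reduction to each of those primes, and then once more.

We are left with a list of primes $p=\Theta(\log\log\log q)$, with repetitions, such that $\sum\log p\le27\log q$. Each level sends $O(\log q)$ bits. All moduli involved tend to infinity with $q$, so there have been $o(\log q)$ applications of the lemma. Their total leakage is $o(\log q)$.

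For each $p$ in the list, let $d$ be the largest power of two not exceeding $\delta\log p/(54c_0)$. Take a field of degree $d$ from Lemma 4.1 in which $2$ and $p$ split. Let $\mathfrak a$ be a prime above $p$, and let $\mathfrak b=2^e\mathcal O$ with $e=3+\lceil2\log p/d\rceil=O(1)$. Then

$$\mathcal O/\mathfrak a\cong\mathbb F_p,\qquad \mathcal O/\mathfrak b\cong(\mathbb Z_{2^e})^d,\qquad N\mathfrak b>4^dp^2.$$

Apply Lemma 3.2, and implement its call by Lemma 2.1(a) at cost $O(de^2)=O(\log p)$. These applications together leak at most $\frac\delta2\log q$. Lemma 3.1 completes the proof.

(b) Fix a prime $\ell\ge5$ with $\log\ell\ge2c_0/\delta$. For large $q$, the number $M=M(0.9\ln q)$ satisfies $M\ge q^{1/3}$ and $4M^2<q$. So one call to $\mathrm{Mul}(q)$ supplies parallel multiplications modulo the prime factors of $M$. Three levels of this give a list of primes $p=\Theta(\log\log\log q)$ with $\frac1{27}\log q\le\sum\log p\le\log q$. The leakage so far is again $o(\log q)$.

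For each $p$, let $d$ be the largest power of two with $\ell^{3d}\le p$. Then $d\log\ell>\frac16\log p$ and $p>4^d\ell^{2d}$. Take a field of degree $d$ in which $\ell$ and $p$ split. Apply Lemma 3.2 with $\mathfrak a=\ell\mathcal O$ and with $\mathfrak b$ a prime above $p$. This gives a multiplier for $\mathbb F_\ell^{\,d}$ with leakage $c_0d\le\frac\delta2d\log\ell$. Let $s$ be the sum of these degrees, and add the leakages.

*Running time.* The steps over $\mathbb Q$ use ordinary integer arithmetic. In a number-field step, every set involved has $p^{O(1)}$ elements, so the step is described by lookup tables of size $p^{O(1)}$. Correctness and leakage can be checked from the tables. Exhaustive search therefore finds suitable tables in time $2^{p^{O(1)}}=(\log q)^{o(1)}$. The fields themselves need not be constructed. ∎

## 5 Restoring secrecy

Over a large field, four leaky multiplications give one secure multiplication.

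**Lemma 5.1.** *Suppose a finite field $F$ has a multiplier of leakage $\lambda\le\frac18\log|F|$. Four parallel runs of it, with $O(\log|F|)$ further bits and $O(1)$ further rounds, realize $\mathrm{Mul}(F)$ with error $|F|^{-1/4}$.*

*Proof.* Party 1 draws uniform $a_0,a_1$, and party 2 draws uniform $b_0,b_1$. They compute shares of the four products $a_ib_j$. Then they announce independent uniform $s,t\in F$ and set $\alpha=a_0+sa_1$ and $\beta=b_0+tb_1$. Shares of $\alpha\beta$ follow by linearity, and the parties finish with (2.1).

By (3.1), the probability of guessing $(a_0,a_1)$ from party 2's view of the four runs is at most $2^{4\lambda}|F|^{-2}$. The maps $(a_0,a_1)\mapsto a_0+sa_1$ form a universal family. The leftover hash lemma with side information [DORS08] therefore shows that $\alpha$, jointly with that view and $s$, is within distance

$$\tfrac12\sqrt{|F|\cdot2^{4\lambda}|F|^{-2}}\le|F|^{-1/4}$$

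of an independent uniform element. So is the announcement $a-\alpha$. The other party is symmetric, and Lemma 3.1(b) applies. ∎

Say that $R$ *embeds* in $R'$ if there are additive maps $\phi_1,\phi_2:R\to R'$ and $\psi:R'\to R$ with $ab=\psi(\phi_1(a)\phi_2(b))$. A multiplier for $R'$ then gives one for $R$, with the same leakage or error. We use the following known results.

**Fact 5.2.** *There is an absolute constant $c_1\ge2$ such that, for every prime $p$ and every $k\ge1$:*

*(i) $\mathbb F_{p^k}$ embeds in $\mathbb F_p^{\,k'}$ for some $k'\le c_1k$;*

*(ii) $\mathbb F_p^{\,k}$ embeds in $\mathbb F_{p^{k'}}$ for some $k'$ with $k\le k'\le c_1k$.*

Part (i) is the uniform linear bound on the bilinear complexity of field multiplication [CC88, BCP+21].

Part (ii) is due to [CCXY18, BMN18], and we check that its constant is uniform in $p$. By [CCXY18], a function field over $\mathbb F_r$ of genus $g$, with $k$ rational places and a place of degree $m\ge2k+4g-1$, embeds $\mathbb F_r^{\,k}$ in $\mathbb F_{r^m}$. The $i$th field of the tower over $\mathbb F_{p^2}$ in [GS96] has at least $(p-1)p^i$ rational places and genus at most $p^i$, with genus zero for $i=1$. The least $i\ge1$ with $(p-1)p^i\ge k$ therefore gives $g\le2k$. Places of every degree at least $4g+3$ exist [Sti09, Corollary 5.2.10]. So $m=10k+3$ works, and $k'=2m\le26k$.

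When $p\ge2k$, both embeddings are simply polynomial interpolation, with $k'=2k-1$.

**Theorem 5.3.** *Let $q,q'\ge2$ and $N,n,\kappa\ge1$ be integers, and put $L=N\log q+\kappa$. The following hold for semi-honest parties, in $O(1)$ rounds and with absolute constants.*

*(a) $N$ instances of $\mathrm{Mul}(q)$ can be realized with error $2^{-\kappa}$ at cost $O(L)$.*

*(b) $n$ OTs can be realized with error $2^{-n}$ from $O(\lceil n/\log q\rceil)$ calls to $\mathrm{Mul}(q)$ and $O(n+\log q)$ bits. There is an absolute $\gamma>0$ such that, for all large $q$, each call may be replaced by a multiplier of leakage $\gamma\log q$.*

*(c) $N$ instances of $\mathrm{Mul}(q)$ can be realized with error $2^{-\kappa}$ from $O(\lceil L/\log q'\rceil)$ calls to $\mathrm{Mul}(q')$ and $O(L+\log q')$ bits.*

*The parties run in polynomial time, given public tables of polynomial size that describe the fields and embeddings.*

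*Proof.* Put $\delta=1/(16c_1+16)$.

(a) Choose a prime $p$ with $2q^2<p\le4q^2$. It suffices to multiply modulo $p$, since Lemma 2.1(c) converts each product back at cost $O(\log q)$. Let $N'=N+\lceil4\kappa/\log p\rceil$. Embed $\mathbb F_p^{\,N'}$ in $F=\mathbb F_{p^k}$, where $N'\le k\le c_1N'$.

By Fact 5.2(i) and Proposition 4.2(a), the field $F$ has a multiplier of cost $O(k\log p)=O(L)$. Its leakage is at most $c_1k\delta\log p\le\frac18\log|F|$. Lemma 5.1 gives error $|F|^{-1/4}\le2^{-\kappa}$.

(b) For bounded $q$, use one call per OT. Otherwise take $\ell$ and $s$ from Proposition 4.2(b), and set $\gamma=\delta/162$. Each call, even with leakage $\gamma\log q$, gives a multiplier for $\mathbb F_\ell^{\,s}$ of leakage $2\delta s\log\ell$.

We may increase $n$ so that $n\ge\log q\ge s$. Embed $\mathbb F_\ell^{\,4n}$ in $F=\mathbb F_{\ell^k}$, where $4n\le k\le4c_1n$. Embed $F$ in turn in $\mathbb F_\ell^{\,k'}$, where $k'\le c_1k$. Then $\lceil k'/s\rceil=O(n/\log q)$ calls give a multiplier for $F$ with leakage at most

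$$2\delta(k'+s)\log\ell\le2\delta(c_1+1)k\log\ell=\tfrac18\log|F|.$$

Lemma 5.1 realizes $\mathrm{Mul}(F)$ with error at most $2^{-n}$. This supplies $4n$ instances of $\mathrm{Mul}(\ell)$, each of which gives an OT.

(c) Use (b) with modulus $q'$ to precompute the $O(L)$ OTs needed in (a), giving each part error $2^{-\kappa-1}$. ∎

## 6 Comparison, scaling, and normalization

Linear-size circuits for comparison have growing depth, and Lemma 2.1(d) loses a logarithmic factor. We avoid both problems by combining a block search, as in [DFK+06], with a zero test based on sums of squares.

**Lemma 6.1.** *Given a string of $n$ shared bits, the parties can compute the shared indicator vector of its first 1 at cost $O(n)$, in $O(1)$ rounds, with error $O(2^{-n})$. The result is the zero vector if there is no 1.*

*Proof.* Pad the string so that $n=b^3$ with $b\ge2$, and cut it into $b$ blocks. A block is zero exactly when the parties' two shares of it agree. Cut those shares into digits $x_i,y_i$ of $\lceil\log n\rceil$ bits. They agree exactly when

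$$\sum_i(x_i-y_i)^2=0.$$

This sum is less than $q=4n^3$. Over all blocks there are $O(n/\log n)$ products $x_iy_i$. Theorem 5.3(a) computes shares of all of them modulo $q$, at cost $O(n)$ and with error $2^{-n}$.

The parties now hold shares $z_1,z_2$ of each block's sum. The sum is nonzero exactly when the binary representations of $z_1$ and $-z_2\bmod q$ differ, which is an OR of $O(\log n)$ shared bits. Compute these $b$ bits, and then all their prefix ORs, by Lemma 2.1(d). This costs $O(b^2\log b)=O(n)$. Consecutive differences of the prefix ORs give the indicator $e'$ of the first nonzero block.

Select that block with $n$ parallel ANDs. Find the indicator $e''$ of its first 1 by the same procedure, keeping $b$, $q$, and the digit length unchanged. After three levels the block is a single bit, which is its own indicator. At each level the answer is $e'\otimes e''$, which takes at most $n$ more ANDs. ∎

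A *shared integer* is shared modulo a public number large enough to hold its range of values. Negative values are handled by public offsets.

**Lemma 6.2.** *For integers and moduli of $O(n)$ bits, each of the following operations on shared integers has cost $O(n)$, $O(1)$ rounds, and error $O(2^{-n})$: change of modulus, multiplication, floor division by a public positive integer, and comparison.*

*Proof.* First let $x$ and $y$ be private to the two parties. Their binary expansions are shares of $x\oplus y$. If $e$ marks its most significant 1, then $[x>y]=\sum_ie_ix_i$. So private integers can be compared, with shared output.

For shares $z_1,z_2\in[0,m)$ of $z\in[0,m)$, we have $z=z_1+z_2-m[z_1+z_2\ge m]$. The bracket is a comparison of private integers, and Lemma 2.1(b) converts it to any new modulus.

A product of shared integers has two cross terms. Compute them by Theorem 5.3(a), using a modulus of $\Theta(n)$ bits.

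To divide by $k$, first change to a modulus $m$ divisible by $k$. Then

$$\lfloor z/k\rfloor\equiv\lfloor z_1/k\rfloor+\lfloor z_2/k\rfloor+[(z_1\bmod k)+(z_2\bmod k)\ge k]\pmod{m/k}.$$

Finally, floor division by a public $k>|z|$ determines whether $z$ is negative, which gives comparison. ∎

The next lemma replaces the first phase of the Lindell–Pinkas protocol. Its marking rule is a form of the leading-zero anticipation used in floating-point hardware [SN01].

**Lemma 6.3.** *From a shared integer $1\le x<2^n$, the parties can compute shares of $j$ and of $2^{n-j}$, for some $0\le j\le n$ with $\frac12<x/2^j<2$. This takes cost $O(n)$ and $O(1)$ rounds. Each party's view is within $O(2^{-n})$ of a distribution depending only on its input share.*

*Proof.* Work modulo $2^n$. Let $U$ be party 1's share and $V$ the negative of party 2's share, both in $[0,2^n)$. Then $x=2^n[U<V]+U-V$. Write this as $\sum_{i=0}^ns_i2^i$, where $s_n=[U<V]$ and $s_i=U_i-V_i$ for $0\le i<n$. Put $s_{-1}=0$.

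Mark position $i$ if $s_i\ne0$ and $s_{i-1}\ne-1$. Each mark is a function of at most four shared bits. Let $j$ be the highest marked position.

Since $x>0$, its highest nonzero digit is $+1$. That digit is followed by a possibly empty run of $-1$'s, and $j$ is the last position of this pattern. The digits down to position $j$ contribute exactly $2^j$. The next digit is 0 or 1, and the remaining ones contribute less than $2^{j-1}$ in absolute value. Hence $2^{j-1}<x<2^{j+1}$.

Lemma 6.1 gives shares $e^{(1)},e^{(2)}$ of the indicator of $j$. These two strings differ only at position $j$. So for any public nonnegative table $T$,

$$T(j)=\Big|\sum_iT(i)e^{(1)}_i-\sum_iT(i)e^{(2)}_i\Big|.$$

Each sum is computed locally, and the absolute value takes one comparison and one multiplication. Use $T(i)=i$ and $T(i)=2^{n-i}$. Nothing is opened, so with ideal subprotocols the parties see only fresh shares. ∎

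## 7 Logarithms without series

A real number $x$ is *shared at precision $n$* if $2^nx$ is a shared integer. The functionality $\mathrm{Eval}_n(f)$ takes arguments shared at precision $n$ and returns fresh shares of

$$\lfloor2^nf(x)+U\rfloor,\qquad U\text{ uniform in }[0,1). \tag{7.1}$$

Thus $f(x)$ is rounded up or down without bias, and the rounding is independent of the parties' views. The functionality $\mathrm{Log}_n$ takes a shared integer $1\le x<2^n$ and returns (7.1) for $f=\ln$. In both cases the modulus is any $O(n)$-bit number large enough to hold the inputs and the output.

**Theorem 7.1.** *Let $f$ be a fixed expression in real variables and rational constants, built from $+,-,\times,\div,\exp,\ln,\sin,\cos,\arctan$. Restrict it to a fixed compact box on which every divisor is nonzero and every argument of $\ln$ is positive. Semi-honest parties can realize $\mathrm{Eval}_n(f)$ with error $2^{-n}$, at cost $O(n)$, in $O(1)$ rounds. The constants depend on $f$ and the box. The same bounds hold for $\mathrm{Log}_n$. The parties run in polynomial time, after a public setup that takes expected polynomial time.*

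*Proof.* Work at precision $h=3n+h_0$, where $h_0$ is a large constant. We use $O(1)$ operations from Lemma 6.2 on integers of $O(h)$ bits. Treating these as ideal adds error $O(2^{-h})$. A party then sees only its own coins, fresh shares, and the values we explicitly open to it.

Call a subprotocol *good* if it uses $O(1)$ such operations and openings and has two further properties:

- Its result is always within $O(2^{-h})$ of the intended value.
- For every argument, each party's view is within $O(2^{-h})$ of a distribution depending only on its own input shares.

Addition and rounded multiplication are good. We give good subprotocols for the other operations on any compact interval in their domains.

*Exponential, sine, and cosine.* Party 1 draws a uniform multiple $t$ of $2^{-h}$ in $[0,1)$. The parties compute shares of $c=\lfloor x+t\rfloor$ and open $z=x+t-c$ to party 2. Whatever $x$ is, $z$ is uniform on the same grid. Now

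$$e^x=e^c\,e^z\,e^{-t},\qquad e^{ix}=e^{ic}\,e^{iz}\,e^{-it}.$$

In each product, the last two factors are computed locally. The first is selected from a constant-size table by comparisons. A constant number of multiplications finishes the computation.

*Logarithm and arctangent.* Let $(g,G,\Phi)$ be one of

$$(\ln,\ \exp,\ xr)\qquad\text{or}\qquad\Big(\arctan,\ \tan,\ \frac{x+r}{1-xr}\Big).$$

In both cases $G=g^{-1}$ and $G(u+v)=\Phi(G(u),G(v))$. Let $x$ range over a compact interval $I$, and put $\theta=g(x)$. We will mask $\theta$ modulo a small constant without computing it first.

Fix a dyadic $0<\omega\le\frac18$ so small that $G'$ is bounded above and away from zero on the $3\omega$-neighborhoods of $g(I)$, $-g(I)$, and $0$. Let $J$ be the finite set of values of $\lfloor(\theta+t)/\omega\rfloor$ for $x\in I$ and $0\le t<\omega$.

*Step 1.* Party 1 draws a uniform real $t\in[0,\omega)$. It approximates $t$, and $G(j\omega-t)$ and $G(t-j\omega)$ for all $j\in J$, within $O(2^{-2h})$. Only the first $2h$ bits of $t$ need to be drawn.

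*Step 2.* By comparisons, the parties find shares of the largest $c\in J$ whose approximation to $G(c\omega-t)$ is at most $x$. They take $c=\min J$ if there is none. They also select shares of the approximation $r$ to $G(t-c\omega)$.

*Step 3.* They compute $\Phi(x,r)$ within $O(2^{-2h})$, round it down to a multiple $z$ of $2^{-h}$, and open $z$ to party 2.

*Step 4.* Party 2 computes $g(z)$ locally. The parties form shares of $g(z)+c\omega-t$ at precision $h$.

We have $c=\lfloor(\theta+t)/\omega\rfloor$ unless $\theta+t$ is within $O(2^{-2h})$ of a multiple of $\omega$. In every case $|\theta+t-c\omega|\le2\omega$, and

$$z=G(\theta+t-c\omega)+O(2^{-h}).$$

So the result is always $\theta+O(2^{-h})$.

For secrecy, put $z^*=G((\theta+t)\bmod\omega)$. Its distribution does not depend on $x$, and it has bounded density on a bounded interval. The opened value $z$ equals $z^*$ rounded down, unless $\theta+t$ is exceptional as above or $z^*$ is within $O(2^{-2h})$ of a multiple of $2^{-h}$. These events have total probability $O(2^{-h})$.

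For the logarithm, Step 3 is a multiplication, so the subprotocol is good. Division is then good too, because $1/y=\pm\exp(-\ln|y|)$ and the sign is constant on an interval avoiding zero.

For the arctangent, Step 3 uses this division at precision $2h$. With $\theta'=c\omega-t$, the denominator is, up to $O(2^{-2h})$,

$$1+\tan\theta\tan\theta'=\frac{\cos(\theta-\theta')}{\cos\theta\cos\theta'}\ge\cos2\omega.$$

So it stays in a compact interval avoiding zero. Conditional on any $x$ and $t$, the views inside the division are within $O(2^{-2h})$ of distributions depending only on the parties' own shares. The secrecy argument above therefore still applies.

*Composition.* Every exact intermediate value of $f$ ranges over a compact interval inside the open domain of the next operation. Enlarge these intervals slightly. The operations are Lipschitz on them, so for large $h_0$ the computed values stay inside, and the result $y$ satisfies $|y-f(x)|=O(2^{-h})$. The secrecy bound of each subprotocol holds conditional on the entire past. Each party's whole view can thus be simulated within $O(2^{-h})$.

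For $\mathrm{Log}_n$, first apply Lemma 6.3 with $h$ in place of $n$. The product $x2^{h-j}$ represents $x/2^j\in(\frac12,2)$ exactly at precision $h$. Compute $y\approx j\ln2+\ln(x/2^j)$, within $O(n2^{-h})$.

*Final rounding.* Each party draws a uniform residue modulo $2^{h-n}$. These are shares of an integer $u\in[0,2^{h-n})$ that is uniform even given $y$ and either party's view. The parties output fresh shares of $\lfloor(2^hy+u)/2^{h-n}\rfloor$. This is the unbiased rounding of $2^ny$.

Unbiased roundings of two reals are within statistical distance equal to the absolute value of their difference. Conditional on either view, the result is therefore within $O(n2^{n-h})$ of (7.1). For large $h_0$, the total error is at most $2^{-n}$.

*Running time.* Local function values take polynomial time [Bre76]. In our uses of Theorem 5.3(a), the prime is large enough that both embeddings are polynomial interpolation. The setup thus needs only primes, irreducible polynomials, and the tables of Proposition 4.2. All can be found in expected polynomial time. ∎

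## 8 The converse: oblivious transfers from logarithms

A second difference of a curved function is approximately a product. Local rescaling, as in [RKW08], makes the product exact at the price of a few bits of leakage, which Theorem 5.3(b) tolerates.

**Theorem 8.1.** *There are absolute constants $C,c,\varepsilon_0>0$ with the following property. Let $f$ be a non-affine $C^3$ function on a compact interval, and let $n$ be sufficiently large in terms of $f$.*

*(a) Semi-honest parties can realize $n$ OTs with error $2^{-n}$ from $C$ calls to $\mathrm{Eval}_n(f)$, using $O(n)$ bits and $O(1)$ rounds.*

*(b) Every semi-honest protocol that realizes $\mathrm{Eval}_n(f)$ from bit OTs with error at most $\varepsilon_0$ uses at least $cn$ OTs, regardless of its communication and rounds.*

*Both statements also hold for $\mathrm{Log}_n$.*

*Proof.* (a) Fix a dyadic interior point $x_0$ with $f''(x_0)\ne0$, and put $k=\lfloor n/9\rfloor$. We construct a multiplier for $\mathbb Z_{2^k}$ from one call.

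For inputs $0\le a,b<2^k$, let $\alpha=a2^{-4k}$ and $\beta=b2^{-4k}$. Integrating $f''$ over a rectangle gives

$$f(x_0+\alpha+\beta)-f(x_0+\alpha)-f(x_0+\beta)+f(x_0)=f''(x_0)\alpha\beta+O(2^{-9k}).$$

The parties call $\mathrm{Eval}_n(f)$ with input shares $2^n(x_0+\alpha)$ and $2^n\beta$. They account locally for the other three terms, scaled by $2^n$ and rounded. They now hold shares of an integer

$$W=\mu ab+O(1),\qquad \mu=2^{n-8k}f''(x_0),\qquad |\mu|=\Theta(2^k).$$

Party 1 draws uniform integers $\rho_1\in[0,4^k)$ and $\rho_0\in[0,|\mu|/4]$. It sends its share plus $\rho=\lfloor\mu\rho_1\rfloor+\rho_0$. Party 2 obtains the residue of

$$Z=W+\rho=\mu(ab+\rho_1)+\rho_0+O(1).$$

The modulus is $\Omega(2^n)$ and $|Z|=O(2^{3k})$, so party 2 recovers $Z$ exactly. The nearest integer to $Z/\mu$ is $ab+\rho_1$. The parties output $-\rho_1$ and $ab+\rho_1$ modulo $2^k$.

Party 1 sees only its coins and a uniform share. Party 2 sees a uniform share and $Z$. The mask $\rho$ is independent of $W$ and is uniform on at least $4^k|\mu|/4$ integers. The value $Z$ lies in a fixed set of at most $5\cdot4^k|\mu|$ integers. The leakage is therefore at most $\log20$, which is below $\gamma k$ for large $n$.

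Theorem 5.3(b), with $q=2^k$, now gives $n$ OTs from an absolutely bounded number of calls.

The argument used only that the call returns fresh shares of a value within $O(1)$ of $2^nf(x)$. After subtraction of a public constant, $\mathrm{Log}_n$ provides this for $f=\ln$ on $[\frac12,\frac34]$.

(b) Consider the task in which party 1 holds $w\in\{0,1\}^n$, party 2 holds a bit $\sigma$, and party 2 learns $\sigma w$. Winkler and Wullschleger [WW14, Theorem 2] show that a semi-honest protocol for this task with error $\varepsilon$, using correlated randomness $(U,V)$, must have

$$I(U;V)\ge n-7\big(\varepsilon n+H(\varepsilon)\big),$$

where $H$ is the binary entropy function. Each precomputed OT contributes one bit of mutual information.

The task can be done with $n$ OTs. Suppose $\mathrm{Eval}_n(f)$ or $\mathrm{Log}_n$ has a protocol with $T$ OTs and error $\varepsilon_0=1/(28C)$. By (a), the task can then be done with $CT$ OTs and error $\frac1{28}+2^{-n}\le\frac1{14}$. Hence $CT\ge n/2-7$. ∎

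## 9 Performance and limitations

Theorems 7.1 and 8.1 together show that $\mathrm{Log}_n$ has cost $\Theta(n)$ in the semi-honest statistical setting. The same is true of every non-affine function of one variable covered by Theorem 7.1. Examples, on compact intervals away from their singularities, are the reciprocal, the square root, the logistic function, and the entropy term $x\ln x$ that motivated [LP02]. Allowing more rounds, more communication, or a small constant error saves at most a constant factor in OTs.

The constants in Section 4 are far too large for practical use, and we have not implemented the protocols. The reduction in Section 7 does not depend on that section. It uses a fixed number of multiplications, comparisons, and truncations at any precision, and it can be combined with any implementation of those operations.

Our bounds count OTs and communication; we claim only polynomial time for local computation. We prove nothing about malicious parties. Finally, both the conversions of Section 3 and the mask of Section 7 give up perfect secrecy. We do not know whether a perfectly secure logarithm can be computed at linear cost.
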